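\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Nearsightedness in the mean without a gap]{Nearsightedness in the mean
and linear scaling for the Fermi operator without a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a lattice Schr\"odinger operator with a bounded potential, in any
dimension and at any inverse temperature $\beta\le\infty$. We show that
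changing the potential at distance more than $R$ from a box with sides at least
$R$ changes the density matrix in the box by at most
$CR^{-1}\min\{\log(1+\beta/R),\sqrt R\}$ per site in trace norm. Nothing is
assumed about a gap or the density of states. If the bound on the potential,
$R$, $\beta/R$ and the lattice are large enough, no method of range $R$ for the
electron density has a smaller order of worst-case error. On large lattices the
density can be computed to mean error $\eps$ at a cost that is linear in the
number of sites, polynomial in $1/\eps$, and bounded uniformly in the
temperature. We also prove an algebraic rate, uniform in $\beta\ge1$, for
bounded potentials on $\RR^d$ with $d\le3$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be an effective one-particle Hamiltonian, with energies measured from
the chemical potential. Up to the spin factor, the density matrix at inverse
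temperature $\beta$ is the Fermi operator
\begin{equation}\label{eq:fermi}
\rho=f_\beta(H),\qquad f_\beta(x)=(1+e^{\beta x})^{-1}.
\end{equation}
At zero temperature we use the pointwise limit $f_\infty$, so that
$f_\infty(0)=1/2$. The electron density is the diagonal of $\rho$.

Linear scaling methods, such as divide and conquer \cite{Yang} and the Fermi
operator expansion \cite{GoedeckerColombo}, rest on Kohn's principle of
nearsightedness \cite{Kohn}: the density in a region should depend little on the
potential far away (see the review \cite{Goedecker}). For insulators, and for
metals at positive temperature, exponential locality is a theorem
\cite{BenziBoitoRazouk, ChenOrtner}. The length scale in these results diverges
when the gap and the temperature both tend to zero. For metals at zero
temperature, Prodan and Kohn \cite{ProdanKohn} derived power laws in periodic
models, treated weak disorder perturbatively, and expressed the expectation that
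the principle holds very generally.

The same limitation appears in the cost of algorithms. Take a gapless system
with $N$ sites in dimension $d\ge2$. Polynomial expansions are linear in $N$,
but their degree grows like $\beta$. Lin, Lu, Ying and E \cite{LinLuYingE}
showed that $\Or(\log\beta)$ simple poles suffice to represent $f_\beta$.
Combined with selected inversion \cite{LinLuYingCarE}, this gives a cost that is
logarithmic in $\beta$ but proportional to $N^{3(d-1)/d}$. Etter's incomplete
selected inversion \cite{Etter} restores linear scaling, with a prefactor that
is a power of the localization length, and hence of $\beta$. Off-diagonal low
rank structure has been used for banded matrices with small gaps
\cite{KressnerSusnjara}, and was recently proposed as a route to linear scaling
for gapless systems at zero temperature \cite{Wang}.

In this article we use the pole expansion to prove nearsightedness, in an
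averaged sense, with no gap and at all temperatures. Our main setting is the
periodic lattice $\Lambda=(\ZZ/L\ZZ)^d$, with $L\ge3$ and $N=L^d$, and
\begin{equation}\label{eq:H}
(H\psi)(x)=V(x)\psi(x)-\sum_{\dist(y,x)=1}\psi(y),\qquad \abs{V}\le M.
\end{equation}
Here $\dist$ is the graph distance, and $V$ is real and otherwise arbitrary. We
measure the $L^1$ error of the density per site, which at fixed filling is
equivalent to the error per electron used in \cite{LinLuYingE}. We show that the
potential within distance $R$ determines the density up to an error of order
\begin{equation}\label{eq:Phi}
\Phi(R,\beta)=\frac1R\min\Bigl\{\log\Bigl(1+\frac\beta R\Bigr),\sqrt R\Bigr\}
\end{equation}
(Theorem~\ref{thm:upper}). This is the exact worst-case order, in every
dimension, once $M$, $R$ and $\beta/R$ are large enough and $L\ge10R$
(Theorem~\ref{thm:lower}). At zero temperature the law is therefore $R^{-1/2}$.
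In contrast, for large $M$ and $L$, a fixed polynomial of large degree $D$ has
worst-case error at least $c/\log D$ at zero temperature
(Theorem~\ref{thm:poly}).

The upper bound has a short explanation. Cutting a box out of the system changes
each resolvent by an operator whose rank is of the order of the surface area,
however far the disturbance travels. Each dyadic group of poles thus costs one
surface area in trace norm, and there are only $\log\beta$ groups. On the other
hand, at most a fraction $C/\log\beta$ of the states of a large box lie within
$1/\beta$ of the chemical potential. The two errors balance at
$\log\beta\approx\sqrt R$.

It follows that for $\beta\ge1$ and $L\ge C\eps^{-2}$ the density can be
computed to error $\eps$ per site in $\Or(N\eps^{-p}\log(1/\eps))$ arithmetic
operations, with $p=1,3,7$ for $d=1,2,3$, uniformly in $\beta$
(Theorem~\ref{thm:cost}). For $-\Delta+V$ on $\RR^d$ with bounded potentials and
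$\beta\ge1$, we obtain nearsightedness at the rates $R^{-1/3}$, $R^{-1/9}$,
$R^{-1/17}$ for $d=1,2,3$ (Theorem~\ref{thm:cont}). We do not claim that these
last exponents are sharp. To our knowledge, no algebraic rate valid for all
bounded potentials at zero temperature was known in either setting.

The lattice upper bounds are proved in the next section, and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:cont} treats the continuum, and
Section~\ref{sec:cost} the algorithm. Unless stated otherwise, $c$ and $C$ are
positive constants depending only on $d$ and $M$. We write $\norm{\cdot}$,
$\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the operator, trace and
Hilbert--Schmidt norms, and $\chi_Q$ for multiplication by the indicator of $Q$.
Since $\sum_{x\in Q}\abs{A_{xx}}\le\norm{\chi_QA\chi_Q}_1$, trace norm bounds
control the density.

\section{Locality estimates based on the pole expansion}\label{sec:upper}

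We start from the Matsubara representation
\begin{equation}\label{eq:mats}
f_\beta(x)=\frac12-\frac2\beta\sum_\omega\Re\frac1{x-i\omega},\qquad
\omega=\frac\pi\beta,\frac{3\pi}\beta,\frac{5\pi}\beta,\dots
\end{equation}
Its partial sums are uniformly bounded on $\RR$. It therefore holds, with strong
convergence, for every self-adjoint operator, where $\Re X=(X+X^*)/2$. For
$K>0$ we have
\begin{equation}\label{eq:sum}
\frac2\beta\sum_\omega\min\Bigl\{\frac2\omega,\frac K{\omega^2}\Bigr\}
\le C\sum_{l\ge1}\frac1l\min\Bigl\{1,\frac{\beta K}l\Bigr\}
\le C\log(1+\beta K).
\end{equation}

A box $Q\subset\Lambda$ is a product of intervals, and $\partial Q$ is the set
of sites on its $2d$ faces. Lattice lengths are positive integers. If all sides
of $Q$ are at least $\ell$, then $\abs{\partial Q}\le2d\abs Q/\ell$, and $Q$ can
be partitioned into boxes with sides in $[\ell,2\ell)$. We put $W=M+2d$, so that
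$\norm H\le W$.

\subsection{Finite temperature case}

The first lemma is essentially known. It is close to Peller's trace class
estimates \cite{Peller}, and the use of rational approximation for low rank
updates of matrix functions is developed in \cite{BCKS}.

\begin{lemma}\label{lem:rank}
Let $A$ be self-adjoint, possibly unbounded, and let $B=A+Z$, where $Z=Z^*$ has
rank at most $r$ and norm at most $K$. For $0<\beta<\infty$,
\[
\norm{f_\beta(A)-f_\beta(B)}_1\le Cr\log(1+\beta K),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By the resolvent identity, $(A-i\omega)^{-1}-(B-i\omega)^{-1}$ has rank at most
$r$ and norm at most $\min\{2/\omega,K/\omega^2\}$. Apply \eqref{eq:mats} and
\eqref{eq:sum}.
\end{proof}

A buffer of width $R$ suppresses the poles with $\omega>1/R$, whatever the size
of the perturbation behind it.

\begin{lemma}\label{lem:buffer}
Let $H$ and $H'$ be as in \eqref{eq:H}, but with arbitrary real potentials that
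agree at all sites within distance $R$ of a box $Q$. For $0<\beta<\infty$,
\[
\norm{\chi_Q(f_\beta(H)-f_\beta(H'))\chi_Q}_1
\le C\abs{\partial Q}\log(1+\beta/R),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $G=(H-i\omega)^{-1}$ and $G'=(H'-i\omega)^{-1}$. On $\ell^2(Q)$ the Schur
complement formula gives
$\chi_QG\chi_Q=(\chi_QH\chi_Q-i\omega-\Sigma)^{-1}$, with $\Sigma$ supported on
$\partial Q\times\partial Q$. The same holds for $G'$ with a matrix $\Sigma'$,
and $\chi_QH\chi_Q=\chi_QH'\chi_Q$. Hence $\chi_Q(G-G')\chi_Q$ has rank at most
$\abs{\partial Q}$.

Let $\eta(x)=\max\{0,1-\dist(x,Q)/R\}$. Then $H'\eta=H\eta$ and
$\norm{[H,\eta]}\le2d/R$. From $\eta G-G'\eta=G'[H,\eta]G$ we get
\[
\norm{\chi_Q(G-G')\chi_Q}\le\min\Bigl\{\frac2\omega,\frac{2d}{R\omega^2}\Bigr\}.
\]
Apply \eqref{eq:mats} and \eqref{eq:sum} with $K=2d/R$.
\end{proof}

\subsection{Zero temperature case}

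Craig and Simon \cite{CraigSimon} proved that the integrated density of states
of an ergodic lattice Schr\"odinger operator is log-H\"older continuous. We need
a local, deterministic form of this fact. The proof below is a variant of the
unique continuation arguments in \cite{DelyonSouillard, BourgainKlein}. Let
$H_Q$ denote the operator \eqref{eq:H} on the box $Q$ with Dirichlet boundary
conditions.

\begin{lemma}\label{lem:dos}
Let $Q$ be a box with sides at least $\ell$, and assume only that $\abs V\le M$
on $Q$. Let $b=W^{3\ell}$ and $b\le\beta\le\infty$. Then
\[
\norm{\chi_Q(f_\beta(H)-f_b(H))\chi_Q}_1\le(2d+1)\abs Q/\ell,
\]
and the same bound holds with $H_Q$ in place of $H$.
\end{lemma}

\begin{proof}
Put $g=\abs{f_\beta-f_b}$. Then $g(x)\le e^{-b\abs x}$, so $g\le1$ and
$x^2g(x)\le b^{-2}$. Splitting $f_\beta-f_b$ into its positive and negative
parts, we see that it suffices to bound $\Tr\chi_Qg(H)$. This trace is additive
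over a partition of $Q$, so consider a box $B\subset Q$ with sides in
$[\ell,2\ell)$.

Let $w$ be supported in $B\setminus\partial B$. Number the slices of $B$
orthogonal to the first axis by $s=1,2,\dots$, and let $w_s$ be the restriction
of $w$ to slice $s$. Then $w_0=w_1=0$, and \eqref{eq:H} on slice $s$ gives
\[
\norm{w_{s+1}}\le\norm{Hw}+(W-2)\norm{w_s}+\norm{w_{s-1}}.
\]
By induction $\norm{w_s}\le W^s\norm{Hw}$, and so
$\norm w\le W^{2\ell}\norm{Hw}$.

The vectors $Hw$ therefore form a subspace of $\ell^2(B)$ of codimension
$\abs{\partial B}$. A unit vector $Hw$ in this subspace satisfies
\[
\langle Hw,g(H)Hw\rangle\le b^{-2}\norm w^2\le W^{-2\ell}\le1/\ell.
\]
Computing the trace in an adapted orthonormal basis gives
\[
\Tr\chi_Bg(H)\le\abs{\partial B}+\abs B/\ell\le(2d+1)\abs B/\ell.
\]
Since $H_Qw=Hw$, the argument also applies to $H_Q$.
\end{proof}

The auxiliary temperature $1/b$ is exponentially small in $\ell$. We can afford
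this because Lemmas~\ref{lem:rank} and~\ref{lem:buffer} involve only its
logarithm. For $R\le L$, partition $\Lambda$ into boxes $B$ with sides in
$[R,2R)$, and let $H^{(R)}=\bigoplus_BH_B$.

\begin{theorem}\label{thm:upper}
Let $H$ be as in \eqref{eq:H}, let $1\le R\le L$, and let $0<\beta\le\infty$.
\begin{enumerate}
\item[(a)] Let $Q$ be a box with sides at least $R$. Let $H'$ be obtained from
$H$ by an arbitrary real change of the potential at distance more than $R$ from
$Q$. Then
\[
\frac1{\abs Q}\norm{\chi_Q(f_\beta(H)-f_\beta(H'))\chi_Q}_1\le C\,\Phi(R,\beta).
\]
\item[(b)] The block diagonal approximation satisfies
\[
\frac1N\norm{f_\beta(H)-f_\beta(H^{(R)})}_1
\le\frac CR\min\bigl\{\log(1+\beta),\sqrt R\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The logarithmic bound in (a) is Lemma~\ref{lem:buffer}. The one in (b) follows
from Lemma~\ref{lem:rank}, because $H-H^{(R)}$ has norm at most $2d$ and rank at
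most $\sum_B\abs{\partial B}\le2dN/R$.

Let $\ell=\lceil\sqrt R\rceil\le R$ and $b=W^{3\ell}$. For $\beta\le b$ both
logarithmic bounds are at most $CR^{-1/2}$. For $\beta>b$, use
Lemma~\ref{lem:dos} to replace $f_\beta$ by $f_b$ for $H$, for $H'$ and for each
$H_B$. This adds at most $C/\ell\le CR^{-1/2}$ per site.
\end{proof}

In particular, the density matrix always decays algebraically in the mean. The
difference in (b) has norm at most $1$, so its squared Hilbert--Schmidt norm is
at most its trace norm. Hence
\begin{equation}
\frac1N\sum_{\dist(x,y)\ge2dR}\abs{\rho_{xy}}^2\le CR^{-1/2}.
\end{equation}

The special form of the hopping was essential only in Lemma~\ref{lem:dos}. For
general tight binding models stored in finite precision, that lemma can be
replaced by L\"uck's determinant argument \cite{Lueck}.

\begin{proposition}
Let $H$ be any Hermitian matrix on $\Lambda$ with a fixed number of orbitals per
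site, a fixed interaction range, and $\norm H\le W$, where $W\ge2$. Let
$H^{(R)}$ be its block diagonal part for the partition above. Then
\[
N^{-1}\norm{f_\beta(H)-f_\beta(H^{(R)})}_1\le CR^{-1}\log(1+\beta).
\]
If $2^pH$ has entries in $\ZZ+i\ZZ$ for an integer $p\ge1$, the left side is
also at most $C\sqrt{p/R}$ for all $0<\beta\le\infty$. Here $C$ depends on $d$,
$W$, the range and the number of orbitals.
\end{proposition}

\begin{proof}
Since $\rank(H-H^{(R)})\le CN/R$, the first bound is Lemma~\ref{lem:rank}. For
the second, put $b=e^{\sqrt{pR}}$. By the first bound we may assume $\beta>b$.

The product of the nonzero eigenvalues of $2^pH$ is, up to sign, a coefficient
of its characteristic polynomial, and so has modulus at least $1$. If $n$
nonzero eigenvalues of $H$ have modulus at most $b^{-1/2}$, it follows that
$b^{-n/2}(2^pW)^{CN}\ge1$. Thus $n\le CNp/\log b$. As $f_\beta(0)=f_b(0)$,
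\[
\norm{f_\beta(H)-f_b(H)}_1\le n+CNe^{-\sqrt b}\le CN\sqrt{p/R}.
\]
The same holds for $H^{(R)}$. Now apply the first bound with $b$ in place of
$\beta$.
\end{proof}

\section{Lower bounds based on domain walls}\label{sec:lower}

A \emph{method of range $R$} is any rule that assigns to each site $x$ a number
$\widehat\rho(x)$ depending only on the values of $V$ within distance $R$ of
$x$. The rule may depend on $x$, $L$, $M$ and $\beta$, and its cost is
unrestricted. The best worst-case error of such methods is
\[
\mathcal E(R,\beta)=\inf_{\widehat\rho}\ \sup_{\abs V\le M}\
\frac1N\sum_x\abs{\widehat\rho(x)-f_\beta(H)_{xx}}.
\]

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is $M_0$ such that the following holds for $M\ge M_0$.
If $R\ge C$, $L\ge10R$ and $CR\le\beta\le\infty$, then
\[
c\,\Phi(R,\beta)\le\mathcal E(R,\beta)\le C\,\Phi(R,\beta).
\]
\end{theorem}

For the upper bound, let $r=\lfloor R/(2d+1)\rfloor$ and partition $\Lambda$
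into boxes $Q$ with sides in $[r,2r)$. For $x\in Q$, output $f_\beta(H')_{xx}$,
where $H'$ has potential $V$ within distance $r$ of $Q$ and $0$ elsewhere. This
method has range $R$. By Theorem~\ref{thm:upper}(a) its error is at most
$C\Phi(r,\beta)\le C\Phi(R,\beta)$.

The lower bound combines two ideas from physics. A domain wall binds a state at
zero energy, as in the work of Jackiw and Rebbi \cite{JackiwRebbi}. A chain with
geometrically decreasing couplings has one level on each energy scale, as in
Wilson's renormalization group \cite{Wilson}; see also \cite{VRL}. We build such
a chain out of parallel walls at increasing spacing, in such a way that a change
of the potential on one distant hyperplane reverses their occupations.

\subsection{Construction of the potentials}

We take $V(x)=v_n$, where $n=x_1+\dots+x_d\in\ZZ/L\ZZ$. Use
$(x_1,\dots,x_{d-1},n)$ as coordinates, and take the Fourier transform in the
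first $d-1$ of them. Then $H$ becomes a direct sum, over $L^{d-1}$ momenta $k$,
of the operators
\begin{equation}\label{eq:J}
(Ju)_n=v_nu_n-\tau u_{n+1}-\bar\tau u_{n-1},\qquad
\tau=1+e^{ik_1}+\dots+e^{ik_{d-1}}.
\end{equation}
The density $f_\beta(H)_{xx}$ is the average of $f_\beta(J)_{nn}$ over $k$. Let
$t=\abs\tau\le d$. The average of $t^2$ is $d$, so
\begin{equation}\label{eq:frac}
t\ge1/2\quad\text{for a fraction at least $3/(4d)$ of the momenta.}
\end{equation}
Inside any given interval of sites we may replace $\tau$ by $t$, by conjugating
with a diagonal unitary matrix. This does not change $f_\beta(J)_{nn}$.

Fix a large number $U$, depending only on $d$, and set $M_0=2U$. For $t>0$
define $z>1$ and $\Omega$ by
\[
t(z+z^{-1})=U,\qquad \Omega=t(z-z^{-1})=\sqrt{U^2-4t^2}.
\]
Then $z\ge U/(2d)$ is large, $t/U\le1/z$, and $0.9U\le\Omega\le U$.

Let $h:\ZZ\to\ZZ$ have steps $\sigma_n=h(n+1)-h(n)\in\{\pm1\}$. Define signs by
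$s_0=1$ and $s_{n+1}=\sigma_ns_n$, and put
\begin{equation}\label{eq:zero}
v_n=\frac U2(\sigma_{n-1}+\sigma_n),\qquad
\phi_n=s_nz^{h(n)},\qquad \psi_n=s_nz^{-h(n)}.
\end{equation}
Both $\phi$ and $\psi$ solve $v_nu_n=t(u_{n+1}+u_{n-1})$. Indeed,
\[
(\phi_{n+1}+\phi_{n-1})/\phi_n
=\sigma_nz^{\sigma_n}+\sigma_{n-1}z^{-\sigma_{n-1}},
\]
which equals $\sigma_nU/t$ if $\sigma_n=\sigma_{n-1}$ and $0$ otherwise. For
$\psi$, replace $z$ by $1/z$. Thus a single potential has explicit zero energy
solutions for all momenta with $t>0$. The walls are the turning points of $h$.

Let $m=\lfloor\sqrt R\rfloor$, and let $n_j=2R+j^2$ for $j\ge1$. We choose
\[
h(n)=n\quad(n\le0),\qquad h(n)=n\bmod2\quad(0\le n\le n_1),\qquad
h(n_j)=(-1)^{j-1}j,
\]
with $h$ linear between consecutive $n_j$. On $[n_i,n_{i+1})$ the function
$\abs h$ is at most $i$ and takes each value at most twice. Hence
\begin{equation}\label{eq:hsum}
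\sum_{0\le n<n_j}z^{2\abs{h(n)}}\le C_0\,(Rz^2+z^{2j-2}).
\end{equation}
Here and below, $C_0$ denotes absolute constants, independent of $U$.

Let $v^\pm$ agree with $v$ except that $v_0^\pm=U\pm U/2$. Restrict $v^\pm$ to
the cell $-2R\le n<8R$. Place $\lfloor L/(10R)\rfloor$ consecutive copies of
this cell on $\ZZ/L\ZZ$, and set the potential to zero on the remaining sites.
This defines potentials $V^\pm$ bounded by $M_0$, and the corresponding
operators $H^\pm$ and $J^\pm$. In each cell, the two potentials agree within
distance $2R$ of the walls $n_1,\dots,n_m$.

\subsection{Methods of finite range}

Assume for now that $R\le\beta<\infty$. We need a polynomial approximation whose
error is small both near the origin and far from it.

\begin{lemma}\label{lem:poly}
There is a polynomial $q$ of degree less than $2R$ such that $e=f_\beta-q$
satisfies $\abs{e(x)}\le\min\{1,\ \beta\abs x,\ W/(R\abs x)\}$ on $[-W,W]$.
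\end{lemma}

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $2R$. It is even and its nonzero
coefficients alternate in sign, so $\abs{T(iy)}\ge1+2R^2y^2$ for real $y$.
Define
\[
e(x)=-\frac2\beta\sum_\omega\frac x{x^2+\omega^2}\,
\frac{T(x/W)}{T(i\omega/W)}.
\]
By \eqref{eq:mats}, $f_\beta-e$ is a convergent sum of polynomials of degree
less than $2R$. On $[-W,W]$ we have
$\abs e\le\abs{f_\beta-\frac12}\le\min\{1,\beta\abs x\}$, and also
\[
\abs{e(x)}\le\frac2{\pi\abs x}\int_0^\infty
\frac{\ud\omega}{1+2R^2\omega^2/W^2}\le\frac W{R\abs x}.\qedhere
\]
\end{proof}

Fix a cell and a momentum, and define the signed change of density
\[
\Delta_j=(-1)^j\bigl(f_\beta(J^+)-f_\beta(J^-)\bigr)_{n_jn_j}.
\]
Clearly $\abs{\Delta_j}\le1$, and $\Delta_j=0$ if $t=0$. Part (c) of the next
lemma gives the reversal of occupations. Parts (a) and (b) show that the
remaining walls cannot cancel it when we average over the momenta.

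\begin{lemma}\label{lem:walls}
For $0<t\le d$ and $2\le j\le m$, with $C$ independent of $t$:
\begin{enumerate}
\item[(a)] $\abs{\Delta_j}\le Cz^{j+1}R^{-1/2}$;
\item[(b)] $\abs{\Delta_j}\le C(\beta z^{2-2j}+R^{-1})$;
\item[(c)] $\Delta_j\ge1/2$ if $z^{j-2}\ge\sqrt R$ and $z^{2j}\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta$ be the unit vector at $n_j$, let $\sigma=\sigma_{n_j}=(-1)^j$, and
let $J$ denote either of $J^\pm$. For odd $j$ put $\zeta=\phi/\phi_{n_j}$ and
$\xi=\psi/\psi_{n_j}$. For even $j$ exchange the roles of $\phi$ and $\psi$.
Then
\begin{equation}\label{eq:zeta}
\zeta_{n_j\pm1}=\pm\sigma z^{-1},\qquad \xi_{n_j\pm1}=\pm\sigma z,\qquad
\abs{\zeta_n}=z^{-\abs{n-n_j}}\quad(n_{j-1}\le n\le n_{j+1}).
\end{equation}
For all $n$, both $\abs{\zeta_n}$ and $\abs{\xi_n}$ are at most
$z^{j+\abs{h(n)}}$. The test vectors below, and their images under $J$, are
supported inside the cell.

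A closed path of length less than $2R$ starting at $n_j$ meets no site where the
two potentials differ. So $q(J^+)$ and $q(J^-)$ have the same diagonal entry at
$n_j$, and
\begin{equation}\label{eq:e}
\abs{\Delta_j}\le\norm{e(J^+)\delta}+\norm{e(J^-)\delta}.
\end{equation}
By Lemma~\ref{lem:poly}, every vector $y$ satisfies
\begin{equation}\label{eq:ebounds}
\norm{e(J)y}\le\min\{\norm y,\beta\norm{Jy}\},\qquad
\norm{e(J)Jy}\le W\norm y/R.
\end{equation}

(a) Put $w_n=\sigma\Omega^{-1}\min\{n/(2R),1\}(\xi_n-\zeta_n)$ for
$0\le n\le n_j$, and $w_n=0$ elsewhere. Then $w_0=w_{n_j}=0$, and
$(Jw)_{n_j}=1$ by \eqref{eq:zeta}. The remainder $Jw-\delta$ comes only from the
cutoff. It is supported in $[0,2R]$, and its entries are at most $Cz^{j+1}/R$.
By \eqref{eq:hsum}, $\norm w\le C(z^{j+1}\sqrt R+z^{2j})$. Now \eqref{eq:e} and
\eqref{eq:ebounds} give
\[
\abs{\Delta_j}\le C\bigl(z^{j+1}R^{-1/2}+z^{2j}R^{-1}\bigr).
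\]
Since $\abs{\Delta_j}\le1$, this implies (a).

(b) Let $y$ be the restriction of $\zeta$ to $n_{j-1}<n<n_{j+1}$, and put
$w_n=(n-n_j)y_n$. By \eqref{eq:zeta}, $\norm{Jy}\le Cz^{2-2j}$ and
$\norm w\le C$. Apart from the truncation terms,
$(Jw)_n=-t(\zeta_{n+1}-\zeta_{n-1})$. This equals $\sigma\Omega\zeta_n$ on both
sides of the wall, and $-2\sigma t/z=\sigma(\Omega-U)$ at $n=n_j$. Therefore
\[
U\delta=\Omega y-\sigma Jw+r,\qquad \norm r\le Cjz^{2-2j}.
\]
Since $j\le\beta$, part (b) follows from \eqref{eq:e} and \eqref{eq:ebounds}.

(c) For $J=J^\pm$, put $a_2=\mp U/(2\Omega)$ and $a_1=1-a_2$. Then
$\frac12\le\abs{a_2}\le\frac59$ and $\frac49\le a_1\le\frac{14}9$. Let
\[
u_n=\phi_n\quad(n\le0),\qquad u_n=a_1\phi_n+a_2\psi_n\quad(n\ge0).
\]
This solves the zero energy equation for $v^\pm$, because $u_0=1$ and
$t(u_1+u_{-1})=U-a_2\Omega=v_0^\pm$. For $n\ge0$,
\[
\frac{u_n}{u_{n_j}}=\frac{\zeta_n+\theta\xi_n}{1+\theta},\qquad
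\theta=(a_1/a_2)^{\sigma}z^{-2j}.
\]
Here $\theta$ has the sign of $a_2$ and $\frac14\le z^{2j}\abs\theta\le4$. Also
$\abs{u_{n_j}}\ge z^j/3$.

Put $w_n=u_n/u_{n_j}$ for $-j\le n\le n_j$, $w_n=\zeta_n$ for
$n_j\le n<n_{j+1}$, and $w_n=0$ elsewhere. By \eqref{eq:zeta},
\[
E:=(Jw)_{n_j}=\frac{\sigma\Omega\theta}{1+\theta},\qquad
\abs E\ge\frac U5z^{-2j}.
\]
The only other nonzero entries of $Jw$ are the four produced by the two
truncations, and each is at most $C_0tz^{-2j}$. Hence
$\norm{Jw-E\delta}\le C_0\abs E/z$. By \eqref{eq:hsum}, \eqref{eq:zeta} and the
assumption $z^{j-2}\ge\sqrt R$,
\[
\norm{w-\delta}\le C_0\bigl(z^{-1}+\sqrt R\,z^{1-j}\bigr)\le C_0/z.
\]
It follows that $\norm{(J-E)w}\le C_0\abs E/z$.

For all real $x$ we have $\abs{f_\beta(x)-f_\beta(E)}\le\abs{x-E}/\abs E$. This
is trivial if $xE\le0$. Otherwise it follows from the concavity of $\tanh$ on
$[0,\infty)$. Consequently
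\[
\abs{f_\beta(J)_{n_jn_j}-f_\beta(E)}
\le\norm{(f_\beta(J)-f_\beta(E))w}+\norm{w-\delta}\le C_0/z.
\]
Finally, $\beta\abs E\ge U/5$, and $\sigma E$ is negative for $J^+$ and positive
for $J^-$. So $\Delta_j\ge\tanh(U/10)-C_0/z$, which is at least $1/2$ if $U$ is
large enough.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
The indices with $z^{j-2}<\sqrt R$ contribute at most $C$ to
$\sum_{j=2}^m\abs{\Delta_j}$. Indeed, at most three of them have
$z^{j+1}\ge\sqrt R$, and for the others (a) gives a geometric series. In the
same way, (b) and $m\le R$ show that the indices with $z^{2j}>\beta$ contribute
at most $C$. All other indices satisfy (c). Thus $\sum_{j=2}^m\Delta_j\ge-C$ for
every momentum.

If $t\ge1/2$, then $1\le\log z\le\log(2U)$, and the number of indices covered by
(c) is at least
\[
\min\Bigl\{m-\frac12\log R,\ \frac{\log(\beta/R)}{2\log(2U)}\Bigr\}-3.
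\]
Let $X\subset\Lambda$ be the set of sites on the walls $n_2,\dots,n_m$ of all
cells. There are at least $L/(20R)$ cells. Averaging over the momenta and using
\eqref{eq:frac}, we obtain, for large $R$ and $\beta/R$,
\begin{equation}\label{eq:sep}
\frac1N\sum_{x\in X}\abs{f_\beta(H^+)_{xx}-f_\beta(H^-)_{xx}}
\ge c\,\Phi(R,\beta).
\end{equation}
The potentials do not depend on $\beta$, so \eqref{eq:sep} extends to
$\beta=\infty$ by taking the limit. A method of range $R$ gives the same output
on $X$ for $V^+$ and $V^-$. For one of them, its error is at least half of the
left side of \eqref{eq:sep}.
\end{proof}

For $\beta=\infty$ and large $R$, Lemma~\ref{lem:walls}(c) and \eqref{eq:frac}
show that the density on the wall $n_m$ changes by at least $3/(8d)$. So the
average in Theorem~\ref{thm:upper}(a) cannot be replaced by a pointwise bound.

\subsection{Polynomial expansions}

A polynomial in $H$ is a method of finite range. In the worst case, it needs an
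exponentially larger range than the best method.

\begin{theorem}\label{thm:poly}
Let $M\ge M_0$, $D\ge C$, $L\ge C\log D$ and $D^2\le\beta\le\infty$. For every
polynomial $p$ of degree at most $D$ there is a potential with $\abs V\le M$ and
\[
\frac1N\sum_x\abs{p(H)_{xx}-f_\beta(H)_{xx}}\ge\frac c{\log D}.
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:zero} with $h(n)=-\abs n$ on the cell $\abs n\le a$. Place
$\lfloor L/(2a+1)\rfloor$ such cells on $\ZZ/L\ZZ$, with zero potential
elsewhere. In each cell let $y$ be the restriction of $\phi$ to $\abs n<a$, or
the unit vector at $0$ if $t=0$. Then $\norm y\ge1$ and $\norm{Jy}\le C2^{-a}$,
and $Jy$ is supported in the cell.

Put $\delta=D^{-2}$, and choose $a=\Or(\log D)$ with $C2^{-a}\le\delta/2$. By
the min-max principle for $J^2$, at least a fraction $c/\log D$ of the
eigenvalues of $H$ lie in $[-\delta/2,\delta/2]$. Since $\beta\delta\ge1$ and
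$f_\beta$ is nonincreasing, the function $\nu(s)=N^{-1}\Tr f_\beta(H+s)$
satisfies $\nu(-\delta)-\nu(\delta)\ge c/\log D$.

Suppose that $p$ has error at most $\eps\le1$ for all potentials $V+s$ with
$\abs s\le1$. Then $P(s)=N^{-1}\Tr p(H+s)$ is a polynomial of degree at most $D$
with $\abs{P-\nu}\le\eps$ and $\abs P\le2$ on $[-1,1]$. Bernstein's inequality
gives $\abs{P'}\le4D$ on $[-\frac12,\frac12]$. Hence
$2\eps\ge c/\log D-8/D$, which proves the claim for large $D$.
\end{proof}

In one dimension, the sharpness of log-H\"older continuity behind this proof was
shown by Gan and Kr\"uger \cite{GanKrueger}, using limit-periodic potentials.

\section{Locality estimates in the continuum}\label{sec:cont}

Now let $H=-\Delta+V$ and $H'=-\Delta+V'$ act on $L^2(\RR^d)$. Let $Q$ be a cube
of side $R\ge2$, and let $3Q$ be the concentric cube of side $3R$.

\begin{theorem}\label{thm:cont}
Let $d\le3$ and $1\le\beta\le\infty$. Suppose that $V$ and $V'$ are real,
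bounded by $M$, and equal on $3Q$. Then
\[
\frac1{\abs Q}\norm{\chi_Q(f_\beta(H)-f_\beta(H'))\chi_Q}_1
\le C\min\Bigl\{\frac{\log^2(\beta R)}R,\ R^{-\gamma_d}\Bigr\},
\]
where $\gamma_1=1/3$, $\gamma_2=1/9$ and $\gamma_3=1/17$.
\end{theorem}

For $d\ge2$ a cut no longer has finite rank. Instead, we use a finite rank
perturbation to turn a thin shell around $Q$ into an insulator. For the trace of
a difference, rather than its trace norm, polylogarithmic bounds under compactly
supported perturbations were obtained in \cite{HKNSV}.

We first dispose of the high energies. Since $d\le3$, the operator
$T=\chi_Q(1-\Delta)^{-1}$ satisfies $\norm T_2^2\le C\abs Q$. Suppose that
$(1+x^2)\abs{g(x)}\le C$ on $[-M,\infty)$, as is the case for $g=f_\beta$
uniformly in $\beta\ge1$. Then $\chi_Qg(H)\chi_Q=TBT^*$ with $\norm B\le C$.

Divide $Q$ into $\lceil R^3\rceil^d$ equal cubes, and let $P$ be the orthogonal
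projection onto the span of their indicators. These cubes have side at most
$R^{-2}$. Testing on plane waves gives
\[
\norm{(1-P)T}_2^2\le C\abs Q\int_{\RR^d}
\frac{\min\{1,R^{-4}\abs k^2\}}{(1+\abs k^2)^2}\ud k\le C\abs QR^{-2}.
\]
Therefore
\begin{equation}\label{eq:uv}
\norm{\chi_Qg(H)\chi_Q}_1\le C\abs Q,\qquad
\norm{(1-P)\chi_Qg(H)\chi_Q}_1\le C\abs Q/R.
\end{equation}

\subsection{Finite temperature case}

Let $\beta<\infty$ and $m=C_1\log(\beta R)$, with a large constant $C_1$ to be
chosen. If $2m>R$, the first bound of Theorem~\ref{thm:cont} follows from
\eqref{eq:uv}. Assume therefore that $2m\le R$, and define
\[
\varphi(x)=\max\{0,\ m-\abs{\dist(x,Q)-m}\},\qquad S=\{\varphi>0\},
\]
using the Euclidean distance.

Put $K=M+1$, and tile $\RR^d$ by cubic cells of side $\pi/\sqrt{2K}$. Let $\Pi$
be the orthogonal projection onto the span of the indicators of those cells that
meet $S$. Its rank is at most $CmR^{d-1}$. Set
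\[
A=H+K\Pi,\qquad A'=H'+K\Pi.
\]
If $y\in H^1(\RR^d)$ vanishes outside $S$, the Poincar\'e inequality on the
cells gives $K\norm{(1-\Pi)y}^2\le\frac12\norm{\nabla y}^2$. In the sense of
quadratic forms, it follows that
\begin{equation}\label{eq:coercive}
\langle y,Ay\rangle\ge\tfrac12\norm{\nabla y}^2+\norm y^2.
\end{equation}

\begin{lemma}\label{lem:shell}
There is $\alpha>0$, depending only on $d$ and $M$, such that for $m\ge C$,
\[
\norm{\chi_Q(f_\beta(A)-f_\beta(A'))\chi_Q}\le C\beta e^{-\alpha m}.
\]
\end{lemma}

\begin{proof}
We use Agmon's method of exponential weights \cite{Agmon}. Let $g$ be a unit
vector supported in $Q$, let $u=(A-i\omega)^{-1}g$, and let
$F=e^{\alpha\varphi}-1$ with $0<\alpha\le1$. Since $Fg=0$,
\[
0=\Re\langle F^2u,(A-i\omega)u\rangle
=\langle Fu,AFu\rangle-\norm{u\nabla F}^2
+\tfrac K2\langle u,[F,[F,\Pi]]u\rangle.
\]
We have $\abs{\nabla F}\le\alpha(F+1)$. The projection $\Pi$ acts cell by cell,
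and the oscillation of $F$ on a cell is at most $C\alpha$ times the minimum of
$F+1$ there. So the last two terms are bounded by $C\alpha^2\norm{(F+1)u}^2$.
For small $\alpha$, \eqref{eq:coercive} gives
\[
\norm{Fu}_{H^1}\le C\norm u\le C/\omega.
\]

Choose a smooth function $\eta$ that equals $1$ where $\dist(x,Q)\le m-1$ and
$0$ where $\dist(x,Q)\ge m+1$, with derivatives of order at most two bounded by
$C$. Then $\norm{[A,\eta]u}$ is at most $C$ times the $H^1$ norm of $u$ on
$\{\varphi\ge m-C\}$. On this set $F\ge ce^{\alpha m}$ and
$\abs{\nabla F}\le CF$. Hence $\norm{[A,\eta]u}\le Ce^{-\alpha m}/\omega$.

Since $V=V'$ on the support of $\eta$, we have
$(A'-i\omega)\eta u=g+[A,\eta]u$. Applying $\chi_Q(A'-i\omega)^{-1}$ gives
\[
\norm{\chi_Q\bigl((A-i\omega)^{-1}-(A'-i\omega)^{-1}\bigr)\chi_Q}
\le Ce^{-\alpha m}\omega^{-2}.
\]
Now sum in \eqref{eq:mats}, using $\frac2\beta\sum_\omega\omega^{-2}=\beta/4$.
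\end{proof}

Write $Z=\chi_Q(f_\beta(H)-f_\beta(H'))\chi_Q=X+Y$, where $Y$ is the operator in
Lemma~\ref{lem:shell}. Lemma~\ref{lem:rank}, applied to the pairs $H,A$ and
$H',A'$, gives $\norm X_1\le CmR^{d-1}\log(1+\beta K)$. Together with
\eqref{eq:uv} this yields
\begin{align*}
\norm Z_1&\le\norm X_1+(\rank P)\norm Y+\norm{(1-P)Z}_1\\
&\le CmR^{d-1}\log(1+\beta K)+CR^{3d}\beta e^{-\alpha m}+CR^{d-1}.
\end{align*}
For large $C_1$ the middle term is bounded, and we arrive at
\begin{equation}\label{eq:contfinite}
\norm Z_1\le CR^{d-1}\log^2(\beta R).
\end{equation}
This is the first bound of Theorem~\ref{thm:cont}.

\subsection{Zero temperature case}

We use the following special case of a theorem of Bourgain and Klein
\cite[Theorem~1.1]{BourgainKlein}. Let $\nu$ be the density of states measure of
$-\Delta+\widetilde V$ on $\RR^d$, where $d\le3$ and $\widetilde V$ is periodic
and bounded by $M$. For $E\le1$ and $0<\delta\le1/2$,
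\begin{equation}\label{eq:BK}
\nu([E,E+\delta])\le C\bigl(\log(1/\delta)\bigr)^{-\kappa},\qquad
\kappa=1,\tfrac14,\tfrac18\quad\text{for }d=1,2,3,
\end{equation}
where $C$ does not depend on the period.

Put $b=\exp(R^{1/(2+\kappa)})$ and note that $\gamma_d=\kappa/(2+\kappa)$. Then
\[
R^{-1}\log^2(bR)\le CR^{-\gamma_d},\qquad (\log b)^{-\kappa}=R^{-\gamma_d}.
\]
So \eqref{eq:contfinite} proves the second bound of Theorem~\ref{thm:cont} for
$\beta\le b$. For $\beta>b$ consider
\[
g(x)=f_b(x-1/b)-f_b(x+1/b)=\frac{\sinh1}{\cosh bx+\cosh1}.
\]
This function is comparable to $e^{-b\abs x}$, so $\abs{f_\beta-f_b}\le Cg$. As
in Section~\ref{sec:upper}, it suffices to prove
\begin{equation}\label{eq:goal}
\Tr\chi_Qg(H)\chi_Q\le C\abs QR^{-\gamma_d},
\end{equation}
and the same bound for $H'$.

Let $\widetilde H=-\Delta+\widetilde V$, where $\widetilde V$ is the periodic
extension of $V|_{3Q}$. Apply \eqref{eq:contfinite} at inverse temperature $b$
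to the pairs $H\pm1/b$ and $\widetilde H\pm1/b$, with $M+1$ in place of $M$.
Since $g\ge0$ and $3Q$ is a period cell,
\[
\Tr\chi_Qg(H)\chi_Q\le\abs{3Q}\int g\ud\nu+C\abs QR^{-\gamma_d}.
\]
By \eqref{eq:BK}, the interval $\abs x\le b^{-1/2}$ contributes at most
$C(\log b)^{-\kappa}$ to the integral. Outside this interval
$g(x)\le Ce^{-\sqrt b/2}e^{-\abs x}$, and $\int e^{-\abs x}\ud\nu\le C$ by
\eqref{eq:uv}. This proves \eqref{eq:goal}. The argument for $H'$ is identical,
and the proof of Theorem~\ref{thm:cont} is complete.

\section{Computational cost}\label{sec:cost}

We return to the lattice model \eqref{eq:H}. The algorithm caps the inverse
temperature, cuts the lattice into boxes, and applies a pole expansion with
selected inversion in each box.

\begin{theorem}\label{thm:cost}
Let $1\le\beta\le\infty$ and $0<\eps\le1/2$, and put
\[
\lambda=\min\{\log(\beta/\eps),\ 1/\eps\},\qquad s=\max\{2d-3,\ 0\}.
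\]
Assume that $L\ge C\lambda/\eps$. There is a deterministic algorithm which, for
every potential with $\abs V\le M$, computes numbers $\widehat\rho(x)$ with
$N^{-1}\sum_x\abs{\widehat\rho(x)-f_\beta(H)_{xx}}\le\eps$ in
\[
\Or\bigl(N(\lambda/\eps)^{s}\,\lambda\log(1/\eps)\bigr)
\]
exact arithmetic operations. It uses $\Or(\lambda\log(1/\eps))$ precomputed
poles and weights, which do not depend on $V$ or $N$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil3(2d+1)/\eps\rceil$ and $b=\min\{\beta,W^{3\ell}\}$. Then
$\log(b/\eps)\le C\lambda$. Take $R=\lceil C\lambda/\eps\rceil$ with $C$ large.
Lemma~\ref{lem:dos} with $Q=\Lambda$ and Theorem~\ref{thm:upper}(b) give
\[
\norm{f_\beta(H)-f_b(H^{(R)})}_1\le\tfrac23\eps N.
\]

Next we approximate $f_b$ on $[-W,W]$ to within $\eps/3$ by simple poles. We
group the poles dyadically as in \cite{LinLuYingE}, and give the details to
exhibit the dependence on $\eps$. In the expansion \eqref{eq:mats} of $f_b$, the
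terms with $\omega>C/\eps$ contribute at most $\eps/6$. The remaining terms fall
into $\Or(\lambda)$ groups $y\le\omega<2y$, with $y=2^n\pi/b$, each containing
at most $Cby$ terms.

In each group, replace $(x-i\omega)^{-1}$ by its polynomial interpolant in
$\omega$ at the $P$ Chebyshev nodes $y_1,\dots,y_P$ of $[y,2y]$. The interpolant
is a combination of the simple poles $(x-iy_k)^{-1}$, and its error is
\[
\frac1{\abs{x-i\omega}}\prod_{k=1}^P\frac{\abs{\omega-y_k}}{\abs{x-iy_k}}
\le\frac{2\cdot4^{-P}}y.
\]
The total interpolation error is thus at most $C\lambda4^{-P}$. Since
$\lambda\le1/\eps$, it suffices to take $P=\Or(\log(1/\eps))$.

It remains to compute the diagonal of $(H_B-iy_k)^{-1}$ for each box $B$ and
each pole. Selected inversion with nested dissection does this in $\Or(R)$
operations for $d=1$, and in $\Or(R^{3(d-1)})$ operations for $d\ge2$
\cite{George, LinLuYingCarE, Etter}. No pivoting is needed, because every
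principal submatrix of $H_B-iy_k$ is invertible. There are at most $N/R^d$
boxes, so each pole costs $\Or(NR^s)$ operations.
\end{proof}

Since $\lambda\le1/\eps$, the cost per site is bounded uniformly in the
temperature. This gives the exponents $1$, $3$ and $7$ quoted in the
introduction.

\section{Conclusion}

The logarithmic number of poles of the Fermi-Dirac function controls the
locality of the Fermi operator as well as the cost of representing it. For
lattice Schr\"odinger operators with bounded potentials it gives the averaged
nearsightedness law \eqref{eq:Phi}, which is sharp under the conditions of
Theorem~\ref{thm:lower}. It also gives linear scaling at fixed accuracy per site
down to zero temperature. In the continuum it gives an algebraic rate for
bounded potentials in dimensions up to three. All of these results concern a
given effective potential and worst-case errors, with constants that we have not
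optimized. The self-consistent problem and the sharp continuum exponents are not
addressed here.

\end{document}
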